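\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Flow}{\varphi}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{The Time Horizon of Safety Certificates\\under Bounded Second Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratschan showed that a robustly safe ordinary differential equation with a bounded set of safe states has a safety certificate formed by states reached within some finite time. We determine how long this time can be. In dimension $n\geq 3$, for vector fields of $C^2$-norm at most one, safe states in the unit ball, and robustness margin $\eps$, the worst case is $\eps^{-\alpha_n+o(1)}$ with $\alpha_n=n-\frac32+\frac1{2(n-2)}$. In the plane the exponent is $\frac32$. For every $n\geq3$ we also construct a single $C^\infty$ system that needs time at least $\eps^{-(n-2+\frac1{n-1})}$ for all small $\eps$.
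\end{abstract}

\section{Introduction}

A common way of verifying a dynamical system is to compute the states it can reach within a bounded time. This proves safety for all time only if the computed set is invariant. Ratschan~\cite{Ratschan}, extending an argument of Fr\"anzle~\cite{Fraenzle}, showed that invariance can always be achieved, provided that the safe states are bounded and the system remains safe under perturbations of some size $\eps$. In this paper we ask how far in time one has to go. Under a uniform bound on the safe states, the vector field and its first two derivatives, we determine the worst-case exponent of $1/\eps$ in every dimension $n\geq2$.

The argument of Fr\"anzle and Ratschan packs small balls into the state space, which gives the exponent $n$. The same kind of count bounds the length of pseudo-orbits in topological dynamics~\cite[Proposition~22]{RichesonWiseman}. Later converse theorems for robust safety, such as~\cite{Liu}, concern the existence of certificates and not this time. In the other direction, perturbed systems can simulate space-bounded Turing machines~\cite{AsarinBouajjani,Bournez}, and their memory is known to be of order $\log(1/\eps)$ bits~\cite{Braverman}. These results do not identify the dependence on the dimension.

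We show that the exponent $n$ is optimal if only first derivatives are bounded, but that bounded second derivatives lower it, by almost $\frac32$ in high dimension. For $n\geq3$, the systems that match the new bound are counters that correct their own errors. Under the same assumptions and for $n\geq4$, the proofs also give the leading constant of the memory: such a system can keep $(n-\frac32+o(1))\log_2(1/\eps)$ bits forever, and no more.

\section{Problem Definition}

We use the setting of~\cite{Ratschan}. Smooth means $C^\infty$, the Euclidean norm is $|\cdot|$, and $B_R$ is the closed ball of radius $R$ around the origin. Perturbed solutions may have corners, so that they can be concatenated.

\begin{definition}
A \emph{safety verification problem} $(f,I,U)$ consists of a smooth vector field $f$ on $\R^n$ and sets $I,U\subseteq\R^n$ of initial and unsafe states. An \emph{$\eps$-solution} is a locally Lipschitz curve $x$ with $|\dot x-f(x)|\leq\eps$ almost everywhere. We write $R_\eps^T(X)$ for the set of all $x(t)$ with $t\in T$ and $x$ an $\eps$-solution with $x(0)\in X$, and put $R_\eps(X):=R_\eps^{[0,\infty)}(X)$.
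\end{definition}

\begin{definition}
A number $\eps>0$ is a \emph{robustness margin} iff $R_\eps(I)\cap U=\emptyset$. A set $V$ is \emph{$\eps$-invariant} iff $R_\eps(V)\subseteq V$. It is an \emph{$\eps$-robust safety certificate} iff, in addition, $I\subseteq V$ and $V\cap U=\emptyset$.
\end{definition}

Our starting point is the finite time converse theorem:

\begin{property}[{Ratschan~\cite[Theorem~2]{Ratschan}}]
\label{prop:ratschan}
Let $\eps$ be a robustness margin and let $\R^n\setminus U$ be bounded. Then for each $\Delta>0$, one of the sets
\[ V_{t,\Delta}:=R_{\eps/2}^{[0,\Delta]}\bigl(R_\eps^{[0,t]}(I)\bigr),\qquad t\geq0, \]
is an $\frac\eps2$-robust safety certificate.
\end{property}

We measure the total time that enters this construction.

\begin{definition}
The \emph{horizon} of $(f,I,U)$ at the robustness margin $\eps$ is the infimum of $t+\Delta$ over all $t\geq0$, $\Delta>0$ for which $V_{t,\Delta}$ is an $\frac\eps2$-robust safety certificate.
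\end{definition}

A uniform bound requires units of space and time. Let $\|f\|_{C^r}$ be the largest supremum norm of the derivatives of $f$ of order $0,\dots,r$.

\begin{definition}
A problem is \emph{$r$-normalized} iff $\|f\|_{C^r}\leq1$ and $\R^n\setminus U\subseteq B_1$. We denote by $H_{n,r}(\eps)$ the supremum of the horizon at $\eps$ over all $r$-normalized problems in $\R^n$ that have the robustness margin $\eps$.
\end{definition}

Every problem with a bounded set of safe states becomes $r$-normalized after cutting off $f$ and rescaling space and time. This changes margins and horizons by constant factors only. To our knowledge, the following is all that was known about the horizon.
\begin{itemize}
\item For a $1$-normalized problem and $\Delta=1$, the proof of Property~\ref{prop:ratschan} finds one new point per time unit, and these points have mutual distance at least $\eps/4$. Hence $H_{n,r}(\eps)=O(\eps^{-n})$ for all $r\geq1$.
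\item Robust simulations of space-bounded machines~\cite{AsarinBouajjani,Bournez} can run for a time that is some power of $1/\eps$. Neither the power nor the dimension is optimized there.
\end{itemize}

Let
\[ \alpha_2:=\frac32,\qquad \alpha_n:=n-\frac32+\frac1{2(n-2)}\quad\text{for } n\geq3, \]
so that $\alpha_3=2$, $\alpha_4=\frac{11}4$, and $\alpha_5=\frac{11}3$. Our main result is:

\begin{theorem}
\label{thm:main}
For every $n\geq2$, we have $H_{n,2}(\eps)=\eps^{-\alpha_n+o(1)}$ as $\eps\to0$. Moreover, there is a constant $C_n$ such that every $2$-normalized problem in $\R^n$ with robustness margin $\eps\leq\frac12$ has a time
\[ t\leq C_n\,\eps^{-\alpha_n}\log^4(1/\eps) \]
for which $V_{t,\Delta}$ is an $\frac\eps2$-robust safety certificate for all $\Delta\geq\eps^{-1/2}$.
\end{theorem}

The worst system in Theorem~\ref{thm:main} may depend on $\eps$. A single smooth system already comes within $\frac12$ of the exponent:

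\begin{theorem}
\label{thm:fixed}
For every $n\geq3$ there is a safety verification problem in $\R^n$, with $I$ compact and $\R^n\setminus U$ bounded, such that every sufficiently small $\eps>0$ is a robustness margin at which the horizon is at least $\eps^{-(n-2+\frac1{n-1})}$.
\end{theorem}

The statement on memory from the introduction has the following precise form:

\begin{theorem}
\label{thm:memory}
Let $n\geq4$. Over all smooth $f$ on $\R^n$ with $\|f\|_{C^2}\leq1$, the largest number of pairwise disjoint, non-empty, $\eps$-invariant subsets of $B_1$ is $\eps^{-(n-\frac32)+o(1)}$ as $\eps\to0$.
\end{theorem}

Section~\ref{sec:prelim} collects some standard tools. We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}, and state what remains open in Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $m:=n-1$, and $\Flow$ is the flow of $f$. We write $X\lesssim Y$ if $X\leq CY$ for a constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. Unless stated otherwise, constants depend only on the dimension.

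Every $\frac\eps2$-robust safety certificate contains $R_{\eps/2}(I)$, and $V_{t,\Delta}\subseteq R_\eps^{[0,t+\Delta]}(I)$. This gives our criterion for lower bounds:

\begin{property}
\label{prop:lower}
If some point of $R_{\eps/2}(I)$ is not in $R_\eps^{[0,T]}(I)$, then the horizon at $\eps$ is at least $T$.
\end{property}

A \emph{body} is a compact convex neighborhood of the origin that is symmetric about the origin. Two bodies are \emph{comparable} if each lies in a constant multiple of the other. Sums and integrals of sets are Minkowski sums and integrals.

\begin{property}
\label{prop:convex}
Bodies in $\R^k$ satisfy the following.
\begin{enumerate}
\item[(a)] If $K$ contains $B_\rho$ and a point of norm $\delta$, then $\vol K\gtrsim\delta\rho^{k-1}$.
\item[(b)] If $K\subseteq K'$ and $\vol K'\lesssim\vol K$, then $K$ and $K'$ are comparable.
\item[(c)] For a continuous family $K_t$, $(\vol\int K_t\,dt)^{1/k}\geq\int(\vol K_t)^{1/k}\,dt$.
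\end{enumerate}
\end{property}

Here (a) is the volume of a cone, (b) follows from (a) after putting $K$ in John's position, and (c) is the Brunn--Minkowski inequality~\cite{Schneider} applied to Riemann sums.

The disc theorem and the isotopy extension theorem~\cite[Chapter~8]{Hirsch} allow us to rearrange boxes by a flow:

\begin{property}
\label{prop:boxes}
Let $Q$ be an open cube of dimension at least two. Let $Y_1,\dots,Y_N$ be disjoint closed boxes in $Q$, and let $A_1,\dots,A_N$ be orientation preserving affine maps such that the sets $A_i(Y_i)$ are disjoint subsets of $Q$. Then there is a smooth time-dependent vector field with compact support in $(0,1)\times Q$ whose time-one map agrees with $A_i$ near $Y_i$, for all $i$.
\end{property}

\section{Upper Bound on the Time Horizon}
\label{sec:upper}

In this section $n\geq2$, $\|f\|_{C^2}\leq1$, and $\eps\leq\frac12$. Let $p:=0$ for $n\leq3$, and $p:=\eps^{-1/(2(m-1))}$ for $n\geq4$.

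We first explain the idea. We keep the packing argument of~\cite{Fraenzle,Ratschan}, but pack tubes around pieces of solutions instead of balls. Linearization is accurate up to $\eps$ for displacements up to $\sqrt\eps$. So, during a time $p$, either the linearized flow stretches perturbations to length $\sqrt\eps$, which gives a cross-section $\eps^{m-1/2}$, or they add up to a cross-section $(\eps p)^m$. In the second case the flow may be slow, which leaves room for $p$ times as many tubes. Our choice of $p$ balances the two counts. The two difficulties are that thin tubes might cross without being useful to each other, and that $f$ may vanish on a complicated set.

Let $\sigma_1\geq\sigma_2$ be the two largest singular values of $Df$. We use the following functions on $\R^n$:
\begin{gather*}
s:=|f|+\eps,\qquad h:=\sigma_1+\sqrt s,\qquad g:=\sigma_2+\sqrt s,\qquad d:=\frac sh,\qquad\delta:=\frac{\sqrt{\eps s}}h,\\
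\ell:=\max\Bigl\{p,\frac1{2h}\Bigr\},\qquad\rho:=\eps\min\Bigl\{\ell,\frac1{\sqrt{hg}}\Bigr\}.
\end{gather*}
Informally, $f$ is almost constant up to distance $d$, linearization is valid up to distance $\delta$, and jumps of size $\rho$ can be repaired. We have
\[ \sqrt\eps\leq\sqrt s\leq g\leq h\leq3,\qquad\delta\leq d\leq\sqrt s,\qquad\frac\eps{2h}\leq\rho\leq\sqrt\eps,\qquad\frac16\leq\ell\leq\frac1{\sqrt\eps}. \]

\begin{lemma}
\label{lem:scales}
For a sufficiently small constant $c\in(0,10^{-3})$, the following holds.
\begin{enumerate}
\item[(a)] If $|y-x|\leq ch(x)$, then $h(y)$ and $h(x)$ agree up to a factor $2$.
\item[(b)] If $|y-x|\leq4cd(x)$, then $|f(y)-f(x)|\leq2h(x)|y-x|$, and each of the seven functions above has values at $x$ and $y$ that agree up to a factor $2$.
\item[(c)] Along an $\eps$-solution, $1/h$ is $1$-Lipschitz in time. Within time $c/h(x)$ of a visit to $x$, the solution stays within distance $2cd(x)$ of $x$.
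\end{enumerate}
\end{lemma}

\begin{proof}
The singular values are $1$-Lipschitz, and $|f(y)-f(x)|\leq2h(x)|y-x|$ whenever $|y-x|\leq h(x)$. In (a), $h$ therefore changes by at most $(c+\sqrt{2c})h$. In (b), $s$ changes by at most $8cs$, and the singular values by at most $4c\sqrt s$. An $\eps$-solution has speed at most $s$, so $|\dot h|\leq s+\frac12\sigma_1\sqrt s\leq h^2$ along it. Together with (b), this gives (c).
\end{proof}

\begin{definition}
A \emph{block} is an $\frac\eps2$-solution $x:[0,L]\to B_1$ of \emph{length} $L=\ell(x(0))$. It is \emph{slow} if $L=1/(2h(x(0)))$, and \emph{fast} otherwise. A \emph{shortcut} from $x$ to a block $x'$ is an $\eps$-solution of duration at most $14L$ from the first point of $x$ to the last point of $x'$.
\end{definition}

By Lemma~\ref{lem:scales}(c), $L/2\leq\ell\leq3L/2$ and $1/h\leq3L$ along every block. Along a slow block also $1/h\geq L\geq p$. Fast blocks have length $p$ and exist only for $n\geq4$.

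Shortcuts will first be built with jumps. The next lemma removes them.

\begin{lemma}
\label{lem:repair}
There is a constant $\kappa\in(0,1)$ with the following property. Let $y:[0,T]\to\R^n$ be a $\frac34\eps$-solution except for at most $n+1$ jumps. Assume that each jump, with left limit $x_0$, has size at most $\kappa\rho(x_0)$ and takes place at least $\ell(x_0)/100$ away from the times $0$ and $T$. Then an $\eps$-solution of duration $T$ leads from $y(0)$ to $y(T)$.
\end{lemma}

\begin{proof}
Consider one jump, by a vector $j$. Shift its time to $0$, evaluate $h,g,\rho$ at $x_0$, and put $\tau:=c\rho/(12\eps)$. Then $\tau\leq\ell(x_0)/100$ and $\tau\leq\frac c{12}(hg)^{-1/2}$. Truncating the singular value decomposition gives a matrix $A$ of rank at most one with $\|A\|\leq h$ and $\|Df(x_0)-A\|\leq g$. It satisfies $A^2=\lambda A$, where $\lambda$ is its trace. We assume $\lambda\leq0$ and work on $[0,\tau]$. For $\lambda>0$, the same argument applies in reverse time on $[-\tau,0]$. On $[0,\tau]$ we have $\|e^{tA}\|\leq1+ht\leq2\sqrt{h/g}$.

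As long as $|y-x_0|\leq cg$, we have $\|Df(y)-A\|\leq2g$, and hence $|\dot y-A(y-x_0)|\leq3g^2$. Moreover, by Lemma~\ref{lem:scales}(a) and since the function $g$ is everywhere at least $\sqrt\eps$, every jump met so far has size $\lesssim\kappa\eps^{3/4}h^{-1/2}\leq\kappa g^{3/2}h^{-1/2}$. Variation of constants gives
\[ |y-x_0|\leq2\sqrt{h/g}\,\bigl(3g^2\tau+C\kappa g^{3/2}h^{-1/2}\bigr)\leq(c/2+C\kappa)\,g. \]
For small $\kappa$, the bound $|y-x_0|\leq cg$ therefore persists on all of $[0,\tau]$.

Let $\chi(t):=(1-t/\tau)(1-\gamma t/\tau)$ and $\psi(t):=\int_0^te^{\lambda(t-t')}\chi(t')\,dt'$, with $\gamma$ chosen such that $\psi(\tau)=0$. Then $1/\gamma$ is the mean of $t/\tau$ for the weight $e^{-\lambda t}(1-t/\tau)$. Since $e^{-\lambda t}$ is non-decreasing, $1\leq\gamma\leq3$. Put $w:=-\chi j-\psi Aj$ on $(0,\tau]$, and $w:=0$ elsewhere. This function cancels the jump, is continuous otherwise, and satisfies $\dot w-Aw=-\dot\chi j$. Hence
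\[ |w|\lesssim\sqrt{h/g}\,|j|\leq\frac{\kappa\eps}g\leq\kappa\sqrt\eps,\qquad|\dot w-Df(y)w|\lesssim\frac{|j|}\tau+g|w|\lesssim\kappa\eps. \]
Add these corrections, one for each jump, to $y$. By Taylor's formula, the result is a $(\frac34+C\kappa)\eps$-solution with the same endpoints.
\end{proof}

Next we bound the space that is available where $f$ is small.

\begin{lemma}
\label{lem:volume}
Let $\Omega$ be the set of points of $B_1$ at which $s$, $h$ and $g$ lie in three given dyadic intervals. Evaluate all functions at one point of $\Omega$, and put $\bar d:=d+\rho$. Then the $4\bar d$-neighborhood of $\Omega$ has volume $\lesssim\min\{\bar d/h,\ \bar d^{\,2}/g^2\}$.
\end{lemma}

\begin{proof}
Let $\lambda_1:=h$, $\lambda_2:=g$, and $k\in\{1,2\}$. We claim that for $s/\lambda_k\lesssim R'\lesssim R\lesssim\lambda_k$, the part of $\Omega$ in a ball of radius $R$ is covered by $\lesssim(R/R')^{n-k}$ balls of radius $R'$.

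If $\lambda_k\leq6\sqrt s$, then $R\asymp R'$, and this is clear. Otherwise $\sigma_k\geq\lambda_k/4$ on $\Omega$. Split the set into boundedly many pieces of diameter at most $\lambda_k/8$. For $x_0,y,y'$ in one piece,
\[ |Df(x_0)(y-y')|\leq4s+\tfrac18\lambda_k|y-y'|. \]
So $|y-y'|\leq32s/\lambda_k+2|\pi(y-y')|$, where $\pi$ is the orthogonal projection onto the span of the last $n-k$ right singular vectors of $Df(x_0)$. Covering the image of the piece under $\pi$ proves the claim.

Now cover $B_1$ by $\lesssim h^{-n}$ balls of radius $h$. Since $s/h\leq\bar d\leq2g$, the claim with $k=1$ refines this to a cover of $\Omega$ by $\lesssim h^{-1}\bar d^{\,1-n}$ balls of radius $\bar d$. This gives the first bound. The second one is stronger only if $R:=h\bar d/g<g$. In this case we pass through the radii $h,g,R,\bar d$, using the claim with $k=1,2,1$. The number of balls is
\[ \lesssim h^{-n}(h/g)^{n-1}(g/R)^{n-2}(R/\bar d)^{n-1}=\bar d^{\,2-n}/g^2.\qedhere \]
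\end{proof}

We now attach to every block $x$ a time $t_*$ in the middle third $M:=[L/3,2L/3]$, a number $S$, and a set called its \emph{tube}. With all functions evaluated at $x(t_*)$, the tube will lie within distance $\bar d$ of $x(t_*)$ and satisfy
\begin{equation}
\label{eq:tube}
\vol(\text{tube})\gtrsim\bar d\,S.
\end{equation}
Let $\theta>0$ be a small constant. It will be fixed after Lemma~\ref{lem:nested}, and until then all other constants are independent of it. We call a block \emph{round} if it is slow, or if $\rho\geq\theta\delta$ at $x(t)$ for some $t\in M$. All other blocks are \emph{regular}.

For a round block let $t_*$ be such a time, or any time in $M$ if the block is slow. Put $S:=\rho^m$, and let the tube be the $\frac\kappa{16}\rho$-neighborhood of the arc $x([t_*,t_*+c/h])$. If $s\geq4\eps$, this arc has diameter $\gtrsim d$ by Lemma~\ref{lem:scales}, and otherwise $d\leq8\rho$. So (\ref{eq:tube}) holds.

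For a regular block we use coordinates transversal to the flow. This is a variant of Liao's rescaled sections (see~\cite{GanYang}). We write $h(t)$ for $h(x(t))$, and so on. Enlarge $M$ by adding all times within $c/h(t)$ of some $t\in M$. The enlarged interval lies in $[L/4,3L/4]$. On it $\rho\leq4\theta\delta$, and hence
\[ \delta/d=\sqrt{\eps/s}\leq8\theta. \]
So $e:=f(x)/|f(x)|$ is defined there, and $|\dot e|\leq2h$. Choose linear isometries $E(t):\R^m\to e(t)^\perp$ with $\dot E=-e\,\dot e^TE$, and put $u:=\dot x-f(x)$. Taking components along $e$ and $e^\perp$, we see that a curve $y=x+Ew$ satisfies $\dot y=a\,(f(y)+v)$ iff
\begin{equation}
\label{eq:G}
a=\frac{\dot x\cdot e-\dot e\cdot Ew}{(f(y)+v)\cdot e},\qquad\dot w=G(t,w,v):=a\,E^T(f(y)+v)-E^T\dot x.
\end{equation}
For $|w|\leq cd$ and $|v|\leq\eps$, both numerator and denominator are within $s/4$ of $s$. So $\frac12\leq a\leq2$, and $y$ becomes a solution with perturbation $v$ after the time change $\int a\,dt$. As functions of $w/d$ and $v/s$, the numerator, the denominator and $f(y)+v$ have $C^2$-norm $\lesssim s$, because $hd=s$ and $d^2\leq s$. Therefore
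\begin{equation}
\label{eq:DG}
G(t,0,u)=0,\qquad\|D_w^iD_v^jG\|\lesssim s^{1-j}d^{-i}\quad\text{for } i+j\leq2.
\end{equation}
Note that $s/d^2=\eps/\delta^2$.

Let $A(t):=D_wG(t,0,u(t))$, so that $\|A\|\lesssim h$, and let $\Psi(t,t')$ be the transition matrix of $\dot\xi=A\xi$. For an interval $J$ and $t\in J$, define the body
\[ W_J(t):=\int_J\Psi(t,t')B_\eps\,dt'+\conv\bigcup_{t'\in J}\Psi(t,t')B_{\rho(t')}\ \subseteq\R^m. \]
Neighborhoods obtained by transporting noise with the linearized dynamics also appear in~\cite{Cvitanovic}. We have $W_J(t)=\Psi(t,t')W_J(t')$. Let $\mu(J)$ be the least number such that $W_J(t)\subseteq B_{\mu(J)\delta(t)}$ for all $t\in J$.

Let $t_0,t_1$ be the endpoints of $J$, in either order. Call a function $\xi$ on $J$ \emph{$A$-driven} if it starts from $0$ at $t_0$, satisfies $|\dot\xi-A\xi|\leq\eps$, and has at most $n$ jumps, whose sizes divided by $\rho$ sum to at most $1$. Such a function satisfies $\xi(t)\in W_J(t)$ for all $t$. By Carath\'eodory's theorem, $W_J(t_1)$ is exactly the set of final values of $A$-driven functions.

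\begin{lemma}
\label{lem:select}
For every regular block there are times $t_0,t_*\in M$, an interval $T$ of length $c/h(t_*)$ that extends from $t_*$ away from $t_0$, and a number $S$, such that the following holds. For all $t_1\in T$, the interval $J$ between $t_0$ and $t_1$ satisfies $\mu(J)\lesssim\theta$ and $\vol W_J(t_1)\asymp S$. Moreover, at $t_*$,
\[ S\gtrsim\rho^m\qquad\text{and}\qquad S\gtrsim\min\{\theta\delta\rho^{m-1},(\eps p)^m\}. \]
\end{lemma}

\begin{proof}
The function $\mu$ is continuous, monotone, and less than $\theta$ on one-point subintervals of $M$. There are two cases.
\begin{itemize}
\item If $\mu(M)>\theta$, choose $J'\subseteq M$ with $\mu(J')=\theta$, and $t_*\in J'$ such that $W_{J'}(t_*)$ contains a point of norm $\theta\delta$. The time $t_*$ splits $J'$ into two intervals, and $W_{J'}$ lies in the sum of their bodies. So for one of them, $J_*$, the body $W_{J_*}(t_*)$ contains a point of norm $\theta\delta/2$. By Property~\ref{prop:convex}(a), its volume is $\gtrsim\theta\delta\rho^{m-1}$.
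\item If $\mu(M)\leq\theta$, let $t_*\in M$ maximize $\det\Psi(t_*,L/3)$. Then $\det\Psi(t_*,t')\geq1$ for all $t'\in M$. Let $J_*$ be the longer of the two parts into which $t_*$ splits $M$. By Property~\ref{prop:convex}(c), $W_{J_*}(t_*)$ has volume $\gtrsim(\eps p)^m$.
\end{itemize}
Let $t_0$ be the other endpoint of $J_*$, and $S:=\vol W_{J_*}(t_*)$. On $T$, the matrices $\Psi$ and their inverses are bounded, and $\rho$ and $\delta$ vary by bounded factors. Also $\eps c/h\lesssim\rho$. Hence
\[ W_{J_*}(t_*)\subseteq W_J(t_*)\subseteq W_{J_*}(t_*)+B_{C\rho}\subseteq(1+C)\,W_{J_*}(t_*). \]
Transporting these inclusions by $\Psi$ gives the remaining claims.
\end{proof}

The tube of a regular block is the set of all points
\begin{equation}
\label{eq:point}
y=x(t_1)+E(t_1)w_1,\qquad t_1\in T,\quad w_1\in W_J(t_1),
\end{equation}
with $J$ as in the lemma. It lies within $3cd$ of $x(t_*)$. For $y$ in the tube, the function $(y-x(t))\cdot e(t)$ has derivative at most $-s/2$ on $T$. So the parametrization (\ref{eq:point}) is injective. Its Jacobian is the numerator in (\ref{eq:G}). Hence the tube has volume $\gtrsim sS/h=dS$, which is (\ref{eq:tube}) because $\rho\leq d$.

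The next lemma is the reason why tubes cannot cross. If two tubes share a point, then both blocks follow the exact solution through this point closely enough to have essentially the same linearization. They can differ only in how long they follow it.

\begin{lemma}
\label{lem:nested}
Let $\theta$ be sufficiently small. For every $y$ with $f(y)\neq0$ there are bodies $Z_\tau(y)\subseteq\R^n$, $\tau\in\R$, increasing in $|\tau|$ for each sign of $\tau$, with the following property. Whenever $y$ lies in the tube of a regular block as in (\ref{eq:point}), the body
\[ K:=E(t_1)W_J(t_1)+B_{\rho(y)}\subseteq\R^n \]
is comparable to $Z_\tau(y)$ for some $\tau$ that has the sign of $t_0-t_1$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $f(y)^\perp$, and $P_t:=\Pi\,(D_y\Flow(y,t))^{-1}$. With $t$ ranging between $0$ and $\tau$, put
\[ Z_\tau(y):=B_{\rho(y)}+\int P_tB_\eps\,dt+\conv\bigcup_tP_tB_{\rho(\Flow(y,t))}. \]

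First we follow the exact solution through $y$, that is, we solve $\dot w=G(t,w,0)$ on $J$ with $w(t_1)=w_1$. As long as $|w|\leq\delta$, (\ref{eq:DG}) gives $|\dot w-Aw|\lesssim\eps$. By variation of constants, $w(t)\in CW_J(t)$, and so $|w|\lesssim\theta\delta$. For small $\theta$, the bound $|w|\leq\delta$ therefore persists on all of $J$.

Next we compare linearizations. Let $\tilde A(t):=D_wG(t,w(t),0)$, and define $\tilde\Psi$ and $\tilde W_J$ from $\tilde A$ as before. By (\ref{eq:DG}), $\|\tilde A-A\|\lesssim\eps|w|/\delta^2+\eps/d\lesssim\eps/\delta$. So for small $\theta$,
\[ (\tilde A-A)\,W_J(t)\subseteq B_{\eps/2}. \]
Hence half of an $A$-driven function is $\tilde A$-driven, and $W_J(t_1)\subseteq2\tilde W_J(t_1)$. Conversely, let $\xi$ be $\tilde A$-driven, and let $\Lambda$ be the least number with $\xi(t)\in\Lambda W_J(t)$ on $J$. Variation of constants with respect to $A$ gives $\Lambda\leq1+\Lambda/2$. Hence $\tilde W_J(t_1)\subseteq2W_J(t_1)$.

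Finally we remove the coordinates. We have $x(t)+E(t)w(t)=\Flow(y,\tau(t))$ with $\tau(t):=\int_{t_1}^ta$. The matrix $\tilde\Psi(t_1,t)$ is the derivative of the map that follows exact solutions from the section at $t$ to the section at $t_1$. This derivative agrees with that of the flow up to multiples of $f(y)$, so
\[ \Pi\,E(t_1)\,\tilde\Psi(t_1,t)=P_{\tau(t)}E(t). \]
The map $P_{\tau(t)}$ annihilates $f(\Flow(y,\tau(t)))$, a vector that makes a small angle with $e(t)$. So the images of the unit balls under $P_{\tau(t)}E(t)$ and $P_{\tau(t)}$ agree up to a factor $2$. Also $\frac12\leq\dot\tau\leq2$, and $\rho(\Flow(y,\tau(t)))\asymp\rho(t)$. It follows that $Z_{\tau(t_0)}(y)$ is comparable to $\Pi E(t_1)W_J(t_1)+B_{\rho(y)}$.

By Lemma~\ref{lem:scales}(b), the angle between $f(y)$ and $e(t_1)$ is $\lesssim\delta/d$. So $\Pi$ moves the points of $E(t_1)W_J(t_1)$ by $\lesssim\delta^2/d=\eps/h\lesssim\rho(y)$, and omitting $\Pi$ gives a comparable body.
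\end{proof}

We fix $\theta$ and can now carry out the packing argument.

\begin{lemma}
\label{lem:packing}
Let $x_1,\dots,x_k$ be blocks such that for $i<j$ there is no shortcut from $x_i$ to $x_j$. Then their total length is $\lesssim\eps^{-\alpha_n}\log^4(1/\eps)$.
\end{lemma}

\begin{proof}
Sort the blocks into four kinds: slow, fast and round, regular with $T$ after $t_*$, and regular with $T$ before $t_*$. Subdivide further according to the dyadic intervals that contain $S$ and the values of $s,h,g$ at $x(t_*)$. This gives $\lesssim\log^4(1/\eps)$ classes. We fix one class and show that its total length is $\lesssim\eps^{-\alpha_n}$.

The lengths $L,L'$ of two blocks $x,x'$ of the class agree up to a factor $6$. The paths constructed below begin with the first quarter of $x$ and end with the last quarter of $x'$. They have duration at most $2L+2L'\leq14L$, and they jump only at points where $\ell\leq3\max\{L,L'\}$. So their jump times satisfy the condition of Lemma~\ref{lem:repair}, and repairing them yields shortcuts.

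We claim that each point lies in boundedly many tubes of the class. The tubes of round blocks are even disjoint. Indeed, if two of them meet, then we can pass from the earlier block to the later one by a single jump of size at most $\kappa\rho$.

Now let $y$ lie in the tubes of several regular blocks. Each of them has a body $K$ as in Lemma~\ref{lem:nested}, of volume $\asymp\rho S$, and $x(t_1)\in y+K$. These bodies are comparable to members of one nested family. By Property~\ref{prop:convex}(b), they are comparable to each other. Let $\kappa'>0$ be a small constant. If the number of blocks exceeds some constant, then by the pigeonhole principle there are two of them, $x$ earlier than $x'$, with
\[ x'(t_1')-x(t_1)\in\kappa'(K\cap K'). \]

Suppose that $T$ lies after $t_*$, so that $J=[t_0,t_1]$. Choose a function $w$ on $J$ that is $\kappa'$ times an $A$-driven one, such that $x(t_1)+E(t_1)w(t_1)$ is within $\kappa'\rho(y)$ of $x'(t_1')$. Then $|w|\leq\kappa'\delta$, and (\ref{eq:DG}) gives $|\dot w-G(t,w,u)|\lesssim\kappa'\eps$. By (\ref{eq:G}), $G(t,w,u+E\zeta)=G(t,w,u)+a\zeta$ for $\zeta\in\R^m$. So $\dot w=G(t,w,v)$ for a perturbation with $|v|\leq\frac34\eps$. Follow $x$ until $t_0$, then follow the time-changed curve $x+Ew$, jump to $x'(t_1')$, and follow $x'$ to its end. This path has at most $n+1$ jumps, each of size $\lesssim\kappa'\rho$. For small $\kappa'$, Lemma~\ref{lem:repair} turns it into a shortcut, a contradiction.

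If $T$ lies before $t_*$, we modify the second block instead. We follow $x$ until $t_1$, jump to a curve $x'+E'w$ constructed in the same way on $[t_1',t_0']$, and rejoin $x'$ at $t_0'$. This proves the claim.

By the claim, (\ref{eq:tube}), and Lemma~\ref{lem:volume}, the number $N$ of blocks in the class satisfies
\[ N\lesssim\frac1S\min\Bigl\{\frac1h,\frac{\bar d}{g^2}\Bigr\}. \]
We have three cases.
\begin{itemize}
\item The blocks are slow. Then $L\leq1/h$ and $S\gtrsim(\eps/h)^m$, so the total length is $\lesssim h^{m-2}\eps^{-m}$. This is at most $\eps^{-\alpha_n}$: for $n=2$ because $h\geq\sqrt\eps$, for $n=3$ trivially, and for $n\geq4$ because $h\leq1/p$.
\item The blocks are fast, and $S\gtrsim(\eps p)^m$. Since $1/h\leq3p$, we get $N\lesssim p^{1-m}\eps^{-m}=\eps^{1/2-m}$.
\item The blocks are fast, $S\gtrsim(\delta+\rho)\rho^{m-1}$, and $\rho=\eps/\sqrt{hg}$. Since $\bar d/(\delta+\rho)\leq d/\delta\leq g/\sqrt\eps$ and $m\geq3$,
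\[ N\lesssim\frac1{g\sqrt\eps\,\rho^{m-1}}=\eps^{1/2-m}\,\frac{(hg)^{(m-1)/2}}g\lesssim\eps^{1/2-m}. \]
\end{itemize}
These cases are exhaustive by the definition of round blocks and Lemma~\ref{lem:select}, because $\rho\neq\eps/\sqrt{hg}$ implies $\rho\geq\eps p$. In the last two cases, the total length is $Np\lesssim p\,\eps^{1/2-m}=\eps^{-\alpha_n}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:memory}]
For Theorem~\ref{thm:main}, write $X_t:=R_\eps^{[0,t]}(I)$, and note that $R_\eps(I)\subseteq B_1$. Start with $t_1:=0$. If some block starts in $X_{t_i}$ and ends outside of it, call it $x_i$, and put $t_{i+1}:=t_i+14L_i$, where $L_i$ is its length. For $i<j$, a shortcut from $x_i$ to $x_j$ would place the last point of $x_j$ in $X_{t_{i+1}}\subseteq X_{t_j}$. So there is none. By Lemma~\ref{lem:packing}, the process stops at a time $t\lesssim\eps^{-\alpha_n}\log^4(1/\eps)$.

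Now every block that starts in $X_t$ ends in $X_t$. Every $\frac\eps2$-solution of finite duration that starts in $X_t$ consists of blocks and a remainder of duration less than $\eps^{-1/2}$. Hence $V_{t,\Delta}=R_{\eps/2}(X_t)$ for all $\Delta\geq\eps^{-1/2}$. This set is $\frac\eps2$-invariant and lies between $I$ and $R_\eps(I)$, so it is a certificate.

For Theorem~\ref{thm:memory}, choose one block in each of the invariant sets. There are no shortcuts between them, and each has length at least $p$. By Lemma~\ref{lem:packing}, their number is $\lesssim\eps^{-(n-3/2)}\log^4(1/\eps)$.
\end{proof}

\section{Lower Bounds on the Time Horizon}
\label{sec:lower}

In this section constants may also depend on $r$, and the notation of Section~\ref{sec:upper} is no longer in force. For the plane, a winding corridor is enough.

\begin{lemma}
\label{lem:maze}
For $n\geq2$, $r\geq1$, and small $\eps$, we have $H_{n,r}(\eps)\gtrsim\eps^{-1-(n-1)/r}$.
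\end{lemma}

\begin{proof}
Let $\eta:=C\eps^{1/r}$ with $C$ large. Take a cubical grid in $B_{1/2}$ of mesh $\eta$ with an even number $\asymp1/\eta$ of points per side. Choose a Hamiltonian cycle, and round its corners by copies of a fixed arc scaled by $\eta$. We get a smooth closed curve $\Gamma$ of length $\asymp\eta^{1-n}$ that has a tubular neighborhood of radius $4c\eta$, for a constant $c>0$. Let $D$ be the distance to $\Gamma$, and put $f:=-2\eps\,\chi(D/\eta)\nabla D$, where $\chi$ is a bump function supported in $(0,2c)$ and equal to $1$ near $c$. Then $\|f\|_{C^r}\lesssim\eps\eta^{-r}$, so $\|f\|_{C^r}\leq1$ for large $C$.

Let $I$ be one point of $\Gamma$, and $U:=\R^n\setminus B_1$. Every $\eps$-solution from $I$ stays in $\{D\leq c\eta\}$, and its nearest point on $\Gamma$ moves with speed $\lesssim\eps$. So it needs time $\gtrsim\eta^{1-n}/\eps$ to reach the opposite point of $\Gamma$. Since $f=0$ on $\Gamma$, this point is in $R_{\eps/2}(I)$, and Property~\ref{prop:lower} applies.
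\end{proof}

This completes the proof of Theorem~\ref{thm:main} for $n=2$. It also shows that $H_{n,1}(\eps)\asymp\eps^{-n}$.

In higher dimension we build a counter. One coordinate runs around a circle, and the other $m$ coordinates hold stacks of digits. The encoding of stacks by nested intervals and its realization by flows go back to Moore~\cite{Moore}; see also~\cite{Cardona,Cotler}. Perturbations corrupt the lowest digits. One could remove the errors by emptying a stack, but this wastes a whole coordinate. Instead we use that, with $r$ bounded derivatives, a digit at scale $\eta$ can control a translation of size $\eta^r$. So it is enough to shorten a stack to the fraction $1/r$ of its length. Between two counting steps, the solution waits in a tree of increasingly slow channels.

From now on let $n\geq3$ and $r\geq2$, and put
\[ \gamma:=(m-1)r+1,\qquad\omega:=\frac{(r-1)^2}{rm-n}. \]

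\begin{lemma}
\label{lem:counter}
Let $q$ be an odd prime and $b:=4q$. There is a constant $C=C(n,r,q)$ such that the following holds for every large multiple $k$ of $m(rm-n)$, for $N:=\gamma k$, and for every $\Sigma\in GL_N(\F_q)$. There are a smooth $f$ supported in $B_1$ with $\|f\|_{C^r}\leq1$, a set $X\subseteq B_1$, and disjoint non-empty sets $X_v\subseteq X$, $v\in\F_q^N$, such that for $\eps\leq k^{-C}b^{-rk}$, every $\eps$-solution on $[0,\infty)$ that starts in $X_v$
\begin{itemize}
\item has a first return to $X$, and stays in $B_1$ until then,
\item returns at a point of $X_{\Sigma v}$, and
\item needs time at least $b^{\omega k}$ for this.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof constants may depend on $q$. A \emph{digit} is an integer $a$ with $|a|<q$. The \emph{reduced} digits, those with $|a|<q/2$, are identified with $\F_q$. The maps $\phi_a(\xi):=(\xi+4a)/b$ send $[-1,1]$ to subintervals of $(-1,1)$ that are separated by gaps of length $2/b$. For $|\xi|\leq1$ we say that the number
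\[ \phi_{a_1}\circ\dots\circ\phi_{a_\lambda}(\xi)=\sum_{u=1}^\lambda4a_ub^{-u}+\xi b^{-\lambda} \]
\emph{stores} the word $a_1\dots a_\lambda$ with \emph{error} $\xi$. The digit $a_u$ has \emph{depth} $u$ and \emph{height} $\lambda+1-u$, and $a_1$ is the \emph{top} digit. We call the coordinates of $y\in\R^m$ \emph{registers}. Their lengths $\lambda$ will depend only on the stage of the construction.

\medskip\noindent\emph{Gates.} We use four kinds of operations, none of which changes the errors.
\begin{enumerate}
\item Move the top digit of one register to the top of another one.
\item Put the digit $0$ on top of every register.
\item Apply a given permutation of $\F_q^2$ to the two top digits of a register, assuming that they are reduced.
\item Add the digit of depth $u$ in register $i$, or its negative, to the digit of depth $u'\geq r(u-2)$ in register $j\neq i$, assuming that the result is a digit.
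\end{enumerate}
Each gate is the time-one map of a vector field $Y(z,y)$ that vanishes for times $z$ near $0$ and $1$, has $C^r$-norm $\lesssim1$, and keeps the points in question inside $[-2,2]^m$. For the finitely many gates of the first three kinds, this is Property~\ref{prop:boxes}. For the fourth kind, note that the intervals belonging to words of length $u$ are at least $2b^{-u}$ apart. So there is a smooth function $D_u$ that equals the last digit of the word on each of them, with $\|D_u\|_{C^r}\lesssim b^{ru}$. Let $y_j$ move with velocity $\pm4b^{-u'}\chi(z)D_u(y_i)$, where $\chi\geq0$ is a bump function of integral one. This field has $C^r$-norm $\lesssim b^{ru-u'}\leq b^{2r}$.

\medskip\noindent\emph{Linear maps.} Suppose that register $1$ has length $k+1$, that the other registers have length $rk+1$, and that all $N+m$ digits are reduced. We claim that every element of $GL_{N+m}(\F_q)$ can be applied to the digits by $k^{O(1)}$ gates, without any register becoming longer than $rk+1$.

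Let $j\geq2$. Moving $(r-1)k$ digits from register $j$ to register $1$ exchanges their lengths and does not touch the digits of height at most $k+1$. Moving them back restores the original arrangement. A digit of height $t$ in the short register has depth $u=k+2-t$. A digit of height at most $t+1$ in the long register has depth at least $rk+1-t\geq r(u-2)$. So two digits $a,a'$ in registers $1$ and $j$, whose heights are at most $k+1$ and differ by at most one, can each be added to or subtracted from the other. The steps
\[ (a,a')\mapsto(a,a+a')\mapsto(-a',a+a')\mapsto(-a',a) \]
exchange them up to sign. Furthermore, two adjacent digits of register $j$ with heights at least $k+1$ can be brought to the top, so all of $GL_2(\F_q)$ can be applied to them.

The pairs of positions just described form a connected graph on all $N+m$ positions. So we obtain every permutation of the positions, up to signs, with $k^{O(1)}$ gates. By conjugation we can then apply $GL_2(\F_q)$ to any two positions. Gaussian elimination proves the claim.

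\medskip\noindent\emph{One round.} At the start of a round, the registers have lengths $k,rk,\dots,rk$ and store a vector $v\in\F_q^N$. We first apply the second gate. Then we apply a linear map that moves the $m$ new digits to the bottoms of the registers and leaves $\Sigma v$ above them. A number that stores $a_1\dots a_\lambda0$ with error $\xi$ also stores $a_1\dots a_\lambda$ with error $\xi/b$. Hence the registers now store $\Sigma v$ with their original lengths, and \emph{all errors have been divided by $b$}. To finish the round, we use the first gate to bring all registers to the common length $\lambda:=N/m$, pass through the waiting room described next, and restore the lengths.

\medskip\noindent\emph{The waiting room.} Let $Q:=[-1,1]^n$, with coordinates $(z,y)$, let $e_1$ be the $z$-direction, and put $\beta:=b^{-m}$. There are $q^{nm}$ choices $\nu$ of $n$ reduced digits for each of the $m$ registers. Let $\Phi_\nu$ be the affine map of $\R^m$ that puts them on top. The boxes $[-\frac12,\frac12]\times\Phi_\nu([-1,1]^m)$ are disjoint. Prescribing $m$ reduced digits in each of $n$ coordinates gives equally many disjoint cubes $Q_\nu=c_\nu+\beta Q$ in the interior of $Q$. By Property~\ref{prop:boxes}, there is a diffeomorphism $\Theta$ with compact support in the interior of $Q$ such that
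\[ \Theta(z/2,\Phi_\nu(y))=c_\nu+\beta\,(z,y)\qquad\text{for $(z,y)$ near $Q$}. \]
Let $F_1$ be the push-forward of $e_1$ under $\Theta$, multiplied by a positive smooth function such that $F_1=e_1$ outside a compact subset of the interior of $Q$, and $F_1=\beta^re_1$ near every $Q_\nu$. Put $F_0:=e_1$, and define $F_{i+1}$ by
\[ F_{i+1}(x):=\beta^rF_i\bigl((x-c_\nu)/\beta\bigr)\ \text{ on } Q_\nu,\qquad F_{i+1}:=F_1\ \text{ elsewhere}. \]
These fields are smooth, and their $C^r$-norm is at most that of $F_1$. The waiting room is $F_j$ for the integer
\[ j:=\frac{rk-\lambda}{rm-n}=\frac{(r-1)k}{m(rm-n)}. \]
We have $nj\leq\lambda$, because $rm-n\geq r-1$ and $\gamma\geq n$.

An exact solution that enters $Q$ at $z=-1$ is led into the cube $Q_\nu$ named by its top digits. In the rescaled coordinates of this cube, its registers are $n$ digits shorter and have the same errors. It descends through $j$ nested cubes, crosses the last one, climbs back, and leaves $Q$ with its original $y$.

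Now consider an $\eta$-solution. In a cube of level $i\leq j$, rescaling space and time turns it into a $\beta^{-ri}\eta$-solution of $F_{j-i}$. In the coordinates $\Theta^{-1}$, its two passages outside the subcubes take place in $\frac12\leq|z|\leq1$, where the field points in direction $e_1$ and has speed $\asymp1$. On the last level the field is $e_1$. So, as long as the errors stay below $1$ and $\beta^{-ri}\eta$ is small, level $i$ changes the errors by
\[ \lesssim\beta^{-ri}\eta\,b^{\lambda-ni}=\eta\,b^{\lambda+(rm-n)i}\leq\eta\,b^{rk}. \]
Since $ni\leq\lambda$, also $\beta^{-ri}\eta\leq\eta b^{rk}$. Crossing the last cube takes time at least $\beta^{-(r-1)j}=b^{\omega k}$.

\medskip\noindent\emph{Assembly.} Place the fields $(1,Y(z,y))$ of the gates of one round, and the waiting room, one after the other along the $z$-axis. We obtain a field of $C^r$-norm $\lesssim1$ on $(\R/P\mathbb Z)\times\R^m$, where $k\leq P\leq k^{O(1)}$. Cut it off between $[-3,3]^m$ and $[-4,4]^m$. Let $X:=\{0\}\times[-1,1]^m$, and let $X_v$ consist of the points of $X$ that store $v$ with errors of modulus at most $\frac12$.

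By Gronwall's inequality, the passage of an $\eta$-solution through one gate changes the errors by $\lesssim\eta b^{rk}$. Hence, for $\eta\leq k^{-C'}b^{-rk}$ with $C'$ large, all changes during one round sum to at most $\frac14$. The errors are then at most $\frac34$ before the division by $b$, and at most $\frac3{4b}+\frac14\leq\frac12$ after it. So the solution returns in $X_{\Sigma v}$.

Embed $(\R/P\mathbb Z)\times[-4,4]^m$ into $B_P\subseteq\R^n$ as the standard neighborhood of a round circle of length $P$. The derivatives of this embedding and of its local inverses are bounded independently of $P$. Let $F$ be the resulting field, extended by zero, and put $f(x):=c'P^{-r}F(Px)$ with a small constant $c'$. Then $\|f\|_{C^r}\leq1$, and the $\eps$-solutions of $f$ correspond to slowed-down $\eta$-solutions with $\eta\lesssim P^r\eps$. This proves the lemma.
\end{proof}

The counter yields the exponent
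\[ \alpha_{n,r}:=\frac{\gamma+\omega}r=n-2+\frac1r+\frac{(r-1)^2}{r(rm-n)}. \]

\begin{lemma}
\label{lem:long}
Let $\alpha<\alpha_{n,r}$. For every sufficiently small $\eps$ there are a smooth $f$ supported in $B_1$ with $\|f\|_{C^r}\leq1$, a point $x_0$ with $R_\eps(\{x_0\})\subseteq B_1$, and a point $x_1$ on the exact forward solution from $x_0$ that is not in $R_\eps^{[0,\eps^{-\alpha}]}(\{x_0\})$.
\end{lemma}

\begin{proof}
Choose $q$ so large that $\alpha_{n,r}\log q/\log(4q)>\alpha$. In Lemma~\ref{lem:counter}, take the largest admissible $k$ with $\eps\leq k^{-C}b^{-rk}$, so that $b^{rk}=\eps^{-1+o(1)}$. Identify $\F_q^N$ with the field of $q^N$ elements, and let $\Sigma$ be multiplication by a generator of its multiplicative group. Take $x_0\in X_v$ with $v\neq0$, and let $x_1$ be the point of return number $q^N-2$ of the exact solution. No $\eps$-solution from $x_0$ visits $x_1$ at an earlier return. So it needs time at least $(q^N-2)b^{\omega k}\geq q^{(\gamma+\omega)k}$, and this exceeds $\eps^{-\alpha}$ for small $\eps$.
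\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:memory}]
Let $r=2$. Since $\alpha_{n,2}=\alpha_n$ for $n\geq3$, Theorem~\ref{thm:main} follows from Lemma~\ref{lem:long} and Property~\ref{prop:lower}, with $I:=\{x_0\}$ and $U:=\R^n\setminus B_1$.

For Theorem~\ref{thm:memory}, choose $k$ as in the last proof, and let $\Sigma$ be the identity. The sets $R_\eps(X_v)\subseteq B_1$ are $\eps$-invariant. They are disjoint, because the exact solution from any point of $R_\eps(X_v)$ next meets $X$ in $X_v$. Their number is $q^{\gamma k}=\eps^{-(n-3/2)\log q/\log(4q)+o(1)}$, and $q$ can be arbitrarily large.
\end{proof}

It remains to combine counters for all margins into one system.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\alpha:=n-2+1/m$. Since $rm-n<(r-1)m$, we have $\alpha_{n,r}>\alpha$ for all $r\geq2$. Put $\varrho_i:=i^{-3}$. For fixed $r$ and all large $i$, the margin $\eps_i:=2^{-i}\varrho_i^{-r}$ is less than $1$, and Lemma~\ref{lem:long} gives for it a field $f_i$ in which reaching $x_1$ from $x_0$ takes time more than $2^{(i+1)\alpha}$. Choose $r=r_i\to\infty$ so slowly that this remains true for all $i\geq i_0$, where $i_0\geq10$.

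Fix a smooth field $F$ supported in $\{1<|x|<3\}$ with $F(x)=x$ near $|x|=2$. The balls of radius $3\varrho_i$ around $c_i:=e_1/i$ are disjoint subsets of $B_1$. Put
\[ f(x):=-F(x)+\sum_{i\geq i_0}\varrho_i^{r_i}\,(f_i+F)\Bigl(\frac{x-c_i}{\varrho_i}\Bigr). \]
The summands have disjoint supports, and their derivatives of any fixed order tend to zero uniformly. So $f$ is smooth. Let $I$ consist of the origin and the rescaled copies of the points $x_0$, and let $U:=\R^n\setminus B_2$. Then $I$ is compact, and the term $-F$ makes every $\eps\leq1$ a robustness margin.

Let $2^{-i-1}<\eps\leq2^{-i}$ with $i\geq i_0$. On the sphere of radius $2\varrho_i$ around $c_i$, the field points outward with speed $2\varrho_i^{r_i}>\eps$. So no $\eps$-solution from another initial point enters this sphere. Inside it, $\eps$-solutions are slowed-down copies of $\eps_i$-solutions of $f_i+F$. By Property~\ref{prop:lower}, the horizon is at least $2^{(i+1)\alpha}\geq\eps^{-\alpha}$.
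\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We determined the worst-case exponent of the time horizon in the finite time converse theorem for safety certificates, in every dimension $n\geq2$. It is $n$ for $1$-normalized problems and $\alpha_n$ for $2$-normalized ones. Two questions remain open. For $n\geq3$ and $r>2$ we only locate the exponent between $\alpha_{n,r}$ and $\alpha_n$, and for the worst single smooth system between $n-2+\frac1{n-1}$ and $\alpha_n$. Furthermore, our upper bound takes $\Delta\geq\eps^{-1/2}$. This does not affect the exponent of the total time $t+\Delta$, but we do not know whether $t$ has to be larger when $\Delta$ is kept fixed.

\begin{thebibliography}{99}

\bibitem{AsarinBouajjani}
E.~Asarin and A.~Bouajjani.
Perturbed Turing machines and hybrid systems.
In \emph{Proc.\ LICS}, pages 269--278, 2001.

\bibitem{Bournez}
O.~Bournez.
One polynomial field for every Euler step and the flow: Polynomial dynamics for P and PSPACE.
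arXiv:2610.40025, 2026.

\bibitem{Braverman}
M.~Braverman, C.~Rojas, and J.~Schneider.
Tight space-noise tradeoffs in computing the ergodic measure.
arXiv:1508.05372, 2015.

\bibitem{Cardona}
R.~Cardona, E.~Miranda, D.~Peralta-Salas, and F.~Presas.
Constructing Turing complete Euler flows in dimension 3.
\emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}, 118, 2021.

\bibitem{Cotler}
J.~Cotler and S.~Rezchikov.
Computational dynamical systems.
arXiv:2409.12179, 2024.

\bibitem{Cvitanovic}
P.~Cvitanovi\'c and D.~Lippolis.
Knowing when to stop: How noise frees us from determinism.
arXiv:1206.5506, 2012.

\bibitem{Fraenzle}
M.~Fr\"anzle.
Analysis of hybrid systems: An ounce of realism can save an infinity of states.
In \emph{Computer Science Logic}, LNCS 1683. Springer, 1999.

\bibitem{GanYang}
S.~Gan and D.~Yang.
Morse--Smale systems and horseshoes for three dimensional singular flows.
\emph{Ann.\ Sci.\ \'Ec.\ Norm.\ Sup\'er.}, 51, 2018.

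\bibitem{Hirsch}
M.~W. Hirsch.
\emph{Differential Topology}.
Springer, 1976.

\bibitem{Liu}
J.~Liu.
Converse barrier functions via Lyapunov functions.
\emph{IEEE Trans.\ Automatic Control}, 67, 2022.

\bibitem{Moore}
C.~Moore.
Generalized shifts: Unpredictability and undecidability in dynamical systems.
\emph{Nonlinearity}, 4:199--230, 1991.

\bibitem{Ratschan}
S.~Ratschan.
Converse theorems for safety and barrier certificates.
\emph{IEEE Trans.\ Automatic Control}, 63, 2018. arXiv:1701.03948.

\bibitem{RichesonWiseman}
D.~Richeson and J.~Wiseman.
Chain recurrence rates and topological entropy.
\emph{Topology Appl.}, 156, 2008. arXiv:0801.1635.

\bibitem{Schneider}
R.~Schneider.
\emph{Convex Bodies: The Brunn--Minkowski Theory}.
Cambridge University Press, second edition, 2014.

\end{thebibliography}

\end{document}
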